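\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,enumitem,hyperref}
\numberwithin{equation}{section}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\S}{\mathbb S}
\renewcommand{\P}{\mathbb P}
\newcommand{\bE}{\mathbf E}
\newcommand{\bP}{\mathbf P}
\newcommand{\cE}{\mathcal E}
\newcommand{\di}{\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Spectral Laws of Deep Neural Networks\\ at Infinite and Finite Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The normalized angular power spectrum of a random neural network is a probability distribution on the multipoles, called its spectral law. Di Lillo, Marinucci, Salvi and Vigogna used its integer moments to divide infinitely wide networks into a low-disorder, a sparse and a high-disorder class. We find the deep limit of the law itself and the exact asymptotics of its moments of real order, also when the input dimension grows with the depth at any speed. In the sparse class we assume a regular variation condition, satisfied by twice differentiable kernels and by ReLU. For ReLU and leaky ReLU we then drop the infinite-width assumption, and obtain the asymptotics of every finite moment when depth $L$ and width $n$ diverge at arbitrary relative speed. The moment of order $p<1$ leaves its infinite-width value already at $L\asymp n^{1/(2-p)}$. The moments of order $p>1$ are those of an infinitely wide network with a random depth, given by an exponential functional of Brownian motion.
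\end{abstract}

\noindent\textbf{MSC codes}: 68T07, 60G60, 60J80, 33C55.

\section{Introduction}

A fully connected network with Gaussian weights, evaluated on the unit sphere, is an isotropic random field. Its angular power spectrum describes how the variance of the output is shared among frequencies, and so determines the polynomial degree needed to approximate the network. For ReLU, the rate at which this spectrum decays is the same at every depth \cite{BB}. The effect of depth must therefore be sought in the bulk of the spectrum.

With this aim, Di Lillo, Marinucci, Salvi and Vigogna \cite{DMSV} viewed the spectrum of an infinitely wide network of depth $L$ as the law of a random multipole $X_L$. Their main theorem \cite[Theorem 3.1]{DMSV} is a trichotomy governed by $m=\kappa'(1)$, where $\kappa$ is the covariance kernel of one layer. As far as the smoothness of $\kappa$ allows, the moments of $X_L$ are $O(m^L)$ if $m<1$, while $\E[X_L^{2k}]$ has order $L^{k-1}$ if $m=1$ and order $m^{kL}$ if $m>1$.

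That theorem does not locate the spectral mass. For ReLU, whose kernel has only one derivative at $1$, it gives $\E[X_L]\to0$ and $1\le\E[X_L^2]\le d$. Three of the open problems closing \cite{DMSV} ask for the limiting spectral law, for the joint limit of depth and input dimension, and for the joint limit of depth and width. These are the subject of the present paper.

\subsection*{Our approach}
We write the random multipole as the position of a fixed birth-and-death chain at an independent random time. The chain depends only on the input dimension, and the time only on the architecture. At infinite width the time is a generation size of a branching process. At finite width there is no such process, because the covariance is no longer an iterated map. We replace iteration by an exact formula, which expresses the covariance of a ReLU network through a sum of random products along a killed Markov chain. Our contributions are the following.
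\begin{enumerate}[itemsep=2pt]
\item We obtain limit laws for $X_L$ in the three regimes, and moment asymptotics of real order with identified constants (Theorem \ref{thm1}).
\item We extend them to input dimensions that diverge at any speed (Theorem \ref{thm2}).
\item For ReLU and leaky ReLU we determine the asymptotics of all finite moments, and of the mass at low and at high frequencies, in every joint limit of depth and width (Theorem \ref{thm3}). The ratio $L/n$ was expected in \cite{DMSV} to govern this limit. It does govern the moments of order above $1$, but not the lower ones.
\end{enumerate}

\subsection*{Comparison with the existing literature}
The identification of a deep kernel with a Galton--Watson generating function is due to Liang and Tran-Bach \cite{LT}. They deduced a rescaled limit of the kernel for $m>1$ under the Kesten--Stigum condition, and formulas for its eigenvalues at fixed depth. The rates at which the correlation tends to $1$ when $m=1$ are in \cite{HDR}. The birth-and-death chain is a Gegenbauer random walk, whose central limit theorem in fixed dimension is classical \cite{Gal}. Theorems \ref{thm1} and \ref{thm2} combine these two descriptions with the limit theorems for branching processes and with moment bounds.

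Work subsequent to \cite{DMSV} has treated excursion sets \cite{DMSV2}, large deviations and functional limits \cite{DMP}, and nonlinear functionals \cite{DMM}, all at infinite width. In particular, \cite{DMM} proves under a regularity assumption that the centered and normalized covariance converges when $m<1$. This amounts to the convergence of $X_L$ given $X_L>0$, so in that regime we add only the moments and the removal of the assumption. For $m\ge1$, the limiting kernels of \cite{DMM} are singular functions of a fixed angle. Our limit laws concern the diverging frequencies that carry the non-constant part of the field.

At finite width, expansions in $1/n$ and the role of $L/n$ are developed in \cite{Han}. The Markov chain of angles between two inputs of a ReLU network is studied in \cite{JN}, and Li and Nica \cite{LN} found its diffusion limit for $L\asymp n$. The Brownian motion in Theorem \ref{thm3} is the counterpart of theirs under a change of measure. The law of the angle is not enough for our purpose. The covariance also involves the norms of the hidden layers, whose mismatch dominates as soon as $L\gg\sqrt n$, and spectral moments require estimates that are uniform over all input distances.

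\section{Background and notation}

We write $x\sim y$ if $x/y\to1$, and $\Rightarrow$ for convergence in law. Random variables that appear together in a limit are independent.

\subsection{Isotropic random fields on the sphere}
Let $d\ge2$, and let $G_{\ell,d}$ be the Gegenbauer polynomials of $\S^d$, normalized by $G_{\ell,d}(1)=1$. They satisfy \cite{Sze}
\begin{equation}\label{geg}
uG_{\ell,d}(u)=\frac{(\ell+d-1)G_{\ell+1,d}(u)+\ell\, G_{\ell-1,d}(u)}{2\ell+d-1},\qquad
G_{\ell,d}^{(s)}(1)=\prod_{j<s}\frac{\lambda(\ell)-\lambda(j)}{1+2j/d},
\end{equation}
where $\lambda(\ell)=\ell(\ell+d-1)/d$. If $K(\langle x,x'\rangle)$ is a continuous covariance on $\S^d$ with $K(1)=1$, Schoenberg's theorem provides an $\N$-valued random variable $X$, unique in law, such that $K(u)=\E[G_{X,d}(u)]$. We call it the \emph{spectral variable} of $K$. Thus $\P(X=\ell)$ is the share of the variance carried by the harmonics of degree $\ell$. We denote by $\chi$ the norm of a standard Gaussian vector in $\R^d$, so that $\E[\chi^p]=2^{p/2}\Gamma(\frac{d+p}2)/\Gamma(\frac d2)$.

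\subsection{Random neural networks}
Throughout, $g,g'$ are standard Gaussian variables with correlation $u$. The activation $\sigma$ is not affine and is scaled so that $\E[\sigma(g)^2]=1$. The network of width $n$ is
\[
T_0(x)=W^{(0)}x\in\R^n,\qquad T_s(x)=W^{(s)}\sigma(T_{s-1}(x))+b^{(s)}\in\R^n,\qquad x\in\S^d .
\]
The entries of $W^{(0)}$, $W^{(s)}$, $b^{(s)}$ are independent centered Gaussians with variances $1$, $(1-\Gamma_b)/n$ and $\Gamma_b\in[0,1)$. As $n\to\infty$, a coordinate of $T_L$ converges to a Gaussian field whose kernel $\kappa_L$ is the $L$-th iterate of
\[
\kappa(u)=\Gamma_b+(1-\Gamma_b)\E[\sigma(g)\sigma(g')],
\]
see \cite{DMSV}. Let $X_L$ be the spectral variable of $\kappa_L$.

At finite width we take $\Gamma_b=0$ and $\sigma(x)$ proportional to $\max(x,\rho x)$, with $\rho\in[0,1)$. The arc-cosine formula \cite{CS} gives
\begin{equation}\label{relu}
\kappa(\cos\theta)=\cos\theta+3a(\sin\theta-\theta\cos\theta),\qquad a=\frac{(1-\rho)^2}{3\pi(1+\rho^2)} .
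\end{equation}
By homogeneity, a coordinate of $T_L$ has unit variance for every $n$. We write $\kappa_{L,n}$ for its covariance kernel and $X_{L,n}$ for the corresponding spectral variable. This coordinate is a function of the standard Gaussian vector $W^{(0)}x$ and of weights independent of it. Expanding it in Hermite polynomials of $W^{(0)}x$ shows that $\kappa_{L,n}$ is a probability generating function, which does not depend on $d$.

\subsection{Branching processes}
The Hermite expansion also gives $\kappa(u)=\E[u^\xi]$ for an $\N$-valued variable $\xi$. Hence $\kappa_L(u)=\E[u^{Z_L}]$, where $Z$ is the Galton--Watson process with offspring $\xi$ and $Z_0=1$ \cite{LT}. As in \cite{DMSV}, we assume $m=\kappa'(1)=\E[\xi]<\infty$. Put $Q_L=\P(Z_L>0)=1-\kappa_L(0)$, and consider the condition
\begin{equation}\label{log}
\E[\xi\log^+\xi]<\infty .
\end{equation}
We use three classical results; the first and the third are in \cite[Chapter I]{AN}.
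\begin{enumerate}[label=(B\arabic*)]
\item (Yaglom; Heathcote, Seneta and Vere-Jones.) If $m<1$, then $Z_L$ given $Z_L>0$ converges in law to a finite variable $Z_*$. Moreover $m^L/Q_L\to\E[Z_*]$, which is finite if and only if \eqref{log} holds.
\item (Slack \cite{Sla}.) Let $m=1$, let $\alpha\in(0,1]$, and suppose that
\begin{equation}\label{rv}
f(t)=\kappa(1-t)-1+t\quad\text{is regularly varying at $0$ with index }1+\alpha .
\end{equation}
Then $Lf(Q_L)/Q_L\to1/\alpha$, and $Q_LZ_L$ given $Z_L>0$ converges in law to a positive variable $Y_\alpha$ with $\E[e^{-tY_\alpha}]=1-(1+t^{-\alpha})^{-1/\alpha}$.
\item (Kesten and Stigum; Seneta; Heyde.) Let $m>1$, and let $u_*$ be the fixed point of $\kappa$ in $[0,1)$, which is the extinction probability. Fix $u_0\in(u_*,1)$ and define $c_L$ by $\kappa_L(e^{-1/c_L})=u_0$. Then $c_{L+1}/c_L\to m$, and $Z_L/c_L$ converges almost surely to a finite variable $W$ with $\P(W=0)=u_*$. Moreover $m^L/c_L\to\E[W]$, which is finite if and only if \eqref{log} holds.
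\end{enumerate}
The variable $Y_1$ is standard exponential, and in general (see Appendix \ref{A3})
\begin{equation}\label{Ymom}
\E[Y_\alpha^r]=\frac{\Gamma(1+r/\alpha)\,\Gamma(1+(1-r)/\alpha)}{\Gamma(2-r)\,\Gamma(1+1/\alpha)},\qquad 0\le r<1+\alpha .
\end{equation}

\section{Main results}

Call $p>0$ \emph{admissible} if $\E[\xi^{p/2}]<\infty$. If $\kappa$ has $k$ derivatives at $1$, then every $p\le2k$ is admissible.

\begin{theorem}\label{thm1}
Fix $d\ge2$. For $L\ge1$, the moment $\E[X_L^p]$ is finite if and only if $p$ is admissible. Let $p$ be admissible and let $L\to\infty$.
\begin{itemize}[leftmargin=*]
\item {\bf Low-disorder.} If $m<1$, let $X_*$ be the spectral variable of $u\mapsto\E[u^{Z_*}]$. Then
\[
Q_L^{-1}\P(X_L=\ell)\to\P(X_*=\ell)\quad(\ell\ge1),\qquad Q_L^{-1}\E[X_L^p]\to\E[X_*^p].
\]
\item {\bf Sparse.} If $m=1$, then $\P(X_L>0)\sim Q_L$, $\E[X_L]\to0$ and $\E[X_L^2]\to d$. Assume also \eqref{rv}, with $p<2+2\alpha$ in case $\alpha<1$. Then
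\[
\big(\sqrt{Q_L}\,X_L\mid X_L>0\big)\Rightarrow\chi\sqrt{Y_\alpha},\qquad
\E[X_L^p]\sim\E[\chi^p]\,\E[Y_\alpha^{p/2}]\,Q_L^{1-p/2}.
\]
\item {\bf High-disorder.} If $m>1$, then $\P(X_L=0)\to u_*$ and
\[
c_L^{-1/2}X_L\Rightarrow\chi\sqrt W,\qquad c_L^{-p/2}\E[X_L^p]\to\E[\chi^p]\,\E[W^{p/2}].
\]
\end{itemize}
The limiting constants for $\E[X_L^p]$ are positive. They are finite except when $m\ne1$, $p=2$ and \eqref{log} fails; in that case $\E[X_L^2]\sim d\,m^L$.
\end{theorem}

If $\kappa''(1)<\infty$, then \eqref{log} holds, and for $m=1$ so does \eqref{rv} with $\alpha=1$. Hence Theorem \ref{thm1} contains the moment asymptotics of \cite[Theorem 3.1]{DMSV}.

\begin{remark}[Effective support]
The effective support $\mathcal C_\eps$ of \cite{DMSV} is the least $\ell$ with $\P(X_L\le\ell)\ge1-\eps$. For $m>1$, an upper bound of order $m^{L/2}$ is given there and the lower bound is left open. The law of $\chi\sqrt W$ has an atom $u_*$ at zero and a positive density on $(0,\infty)$. So for $\eps<1-u_*$ we get $\mathcal C_\eps\sim y_\eps\sqrt{c_L}$, where $\P(\chi\sqrt W>y_\eps)=\eps$. This has order $m^{L/2}$ exactly when \eqref{log} holds. For $\eps>1-u_*$ we get $\mathcal C_\eps=0$ eventually.
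\end{remark}

When the dimension grows, the natural variable is the normalized Laplace eigenvalue $\Lambda_L=X_L(X_L+d-1)/d$.

\begin{theorem}\label{thm2}
Let $L\to\infty$ and $d\to\infty$ at arbitrary relative speed, and let $2r$ be admissible.
\begin{itemize}[leftmargin=*]
\item {\bf Low-disorder.} If $m<1$, then $Q_L^{-1}\P(X_L=\ell)\to\P(Z_*=\ell)$ for $\ell\ge1$, and $Q_L^{-1}\E[\Lambda_L^r]\to\E[Z_*^r]$.
\item {\bf Sparse.} If $m=1$ and \eqref{rv} holds, with $r<1+\alpha$ in case $\alpha<1$, then $\P(X_L>0)\sim Q_L$, $(Q_L\Lambda_L\mid X_L>0)\Rightarrow Y_\alpha$, and $\E[\Lambda_L^r]\sim\E[Y_\alpha^r]\,Q_L^{1-r}$.
\item {\bf High-disorder.} If $m>1$, then $\Lambda_L/c_L\Rightarrow W$ and $c_L^{-r}\E[\Lambda_L^r]\to\E[W^r]$.
\end{itemize}
\end{theorem}

We turn to ReLU and leaky ReLU networks of finite width. With $a$ as in \eqref{relu}, set
\[
\mu=\E[\sigma'(g)^4]=\frac{2(1+\rho^4)}{(1+\rho^2)^2},\qquad \bar n=\frac{2n}\mu,\qquad M=\min(L,\bar n),
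\]
\[
K_p=(2a)^{p-2}\,\frac{\Gamma(\frac{d+p}2)\,\Gamma(1+p)\,\Gamma(3-p)}{\Gamma(\frac d2)\,\Gamma(2-\frac p2)},\qquad 0\le p<3 .
\]
Two more objects are needed. For the low frequencies, let $\tilde\kappa(u)=\E[\sigma(g)^2\sigma(g')^2]$ and define $\beta_\ell\ge0$ and $H_p$ by
\begin{equation}\label{Hdef}
H(u)=\frac14\sum_{j\ge0}\big[\tilde\kappa(1)-\tilde\kappa(\kappa_j(u))\big]=\sum_{\ell\ge1}\beta_\ell\,(1-G_{\ell,d}(u)),\qquad H_p=\sum_{\ell\ge1}\ell^p\beta_\ell .
\end{equation}
For the high frequencies, let $B$ be a standard Brownian motion and $\zeta$ an independent exponential time of rate $2$. Put $D_0=1$ and
\[
D_\tau=\frac1{\min(\tau,1)}\int_0^{\min(\tau,\zeta)}e^{\sqrt2B_t+t}\,\di t,\qquad0<\tau\le\infty .
\]
We read $\E[X^0]$ as $\P(X>0)$.

\begin{theorem}\label{thm3}
Fix $d\ge2$ and $\rho\in[0,1)$. Let $L,n\to\infty$ with $L/\bar n\to\tau\in[0,\infty]$.
\begin{itemize}[leftmargin=*]
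\item {\bf Moments.} We have
\begin{equation}\label{fmom}
\E[X_{L,n}^p]\sim\begin{cases}
K_p\,L^{p-2}+H_p/n, & 0\le p<1,\\[2pt]
K_1\,\big(1/L+\mu\,(\log M)/n\big), & p=1,\\[2pt]
K_p\,\E[D_\tau^{p-2}]\,M^{p-2}, & 1<p<3,
\end{cases}
\end{equation}
and all the constants are positive and finite. For $p\ge3$ and $n$ large, $\E[X_{L,n}^p]=\infty$.
\item {\bf Low frequencies.} For each $\ell\ge1$,
\begin{equation}\label{flow}
\P(X_{L,n}=\ell)=\beta_\ell/n+o(L^{-2}+n^{-1}).
\end{equation}
\item {\bf High frequencies.} For each $y>0$,
\begin{equation}\label{fhigh}
M^2\,\P(X_{L,n}>yM)\to\E\Big[\frac1{2a^2D_\tau^2}\,;\ aD_\tau\,\chi\sqrt{2Y_{1/2}}>y\Big].
\end{equation}
\end{itemize}
\end{theorem}

The existence of $\tau$ is no restriction, since every sequence has a subsequence along which $L/\bar n$ converges in $[0,\infty]$. Table \ref{tab} collects the orders of magnitude.

\begin{table}[h]
\centering
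\caption{Orders of magnitude for fixed $d$ and admissible $p$, assuming \eqref{log} when $m\ne1$.}\label{tab}
\begin{tabular}{l|ccc}
& $\P(X>0)$ & $X$ given $X>0$ & $\E[X^p]$\\ \hline
$m<1$ & $m^L$ & $1$ & $m^L$\\
$m=1$, $\kappa''(1)<\infty$ & $L^{-1}$ & $L^{1/2}$ & $L^{p/2-1}$\\
$m>1$ & $1$ & $m^{L/2}$ & $m^{pL/2}$\\ \hline
ReLU, $n=\infty$ or $n\gg L^2$ & $L^{-2}$ & $L$ & $L^{p-2}$\\
ReLU, $n\ll L^2$ & $n^{-1}$ & $1$ & $M^{p-2}+n^{-1}$ \ ($p\ne1$)
\end{tabular}
\end{table}

\begin{remark}[A transition at $L\asymp\sqrt n$]
If $L^2/n\to0$, the non-constant part of the network lives at multipoles of order $L$, with the same limit law as at infinite width. If $L^2/n\to\infty$, then $\P(X_{L,n}=\ell\mid X_{L,n}>0)\to\beta_\ell/H_0$, so it lives at bounded multipoles, as in the low-disorder regime. If $L^2/n\to c\in(0,\infty)$, the bounded multipoles carry the fraction $cH_0/(K_0+cH_0)$ of its variance. The whole transition takes place while $L/n\to0$.
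\end{remark}

\begin{remark}[Width caps the effect of depth]
By \eqref{fmom} and \eqref{fhigh}, the high frequencies are those of an infinitely wide network of random depth $MD_\tau$. Yor's formula for exponential functionals at an exponential time \cite{Yor} states, for our parameters, that $D_\infty$ is distributed as the ratio of a $\mathrm{Beta}(1,2)$ variable to an independent standard exponential. Hence, for $1<p<3$ and however fast $L/n$ diverges,
\[
\E[X_{L,n}^p]\sim K_p\,\frac{2\,\Gamma(3-p)}{p(p-1)}\,\bar n^{\,p-2}.
\]
The growth of the moments of order above $2$, interpreted in \cite{DMSV} as the formation of spikes, thus stops at depth of order $n$.
\end{remark}

\subsection{Idea of the proofs}
All proofs are in Appendix \ref{app}. By \eqref{geg}, multiplying a kernel by $u$ moves its spectral variable by one step of a Markov chain $U$. Therefore $X_L$ has the law of $U_{Z_L}$, and $U_k$ is close in law to $\chi\sqrt k$. This reduces Theorems \ref{thm1} and \ref{thm2} to the convergence of moments in (B1)--(B3).

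For Theorem \ref{thm3} we follow the reciprocal of the distance between two inputs. At infinite width each layer adds about $a$ to it. At finite width a layer also rescales the angular distance by a random factor, and turns a fraction of about $2/\bar n$ of the squared distance into a difference of norms. By homogeneity, later layers preserve this last part in mean square. After biasing by the squared distance, the conversion becomes the killing time $\zeta$ and the random factors become $e^{\sqrt2B_t+t}$. Killing in the first few layers has probability of order $1/n$, but it freezes a distance of order one. This produces $H/n$.

\section{Explicit examples}

\begin{itemize}[leftmargin=*]
\item (Twice differentiable sparse kernels) If $m=1$ and $v=\kappa''(1)<\infty$, then $Q_L\sim2/(vL)$, and for every admissible $p$
\[
\E[X_L^p]\sim\Gamma(1+p/2)\,\E[\chi^p]\,(vL/2)^{p/2-1}.
\]
For $\sigma(x)\propto e^x$ without bias, $\kappa(u)=e^{u-1}$; here $v=1$ and every $p$ is admissible.
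\item (ReLU and leaky ReLU, infinite width) By \eqref{relu}, $f(t)\sim a(2t)^{3/2}$. So $\alpha=1/2$, $Q_L\sim1/(2a^2L^2)$ and $\E[X_L^p]\sim K_pL^{p-2}$ for $0\le p<3$.
\item (ReLU, finite width) For $\rho=0$ we have $a=1/(3\pi)$ and $\bar n=n$. On $\S^2$,
\[
\P(X_{L,n}>0)\sim\frac{9\pi^2}{2L^2}+\frac{H_0}n,\qquad\E[X_{L,n}]\sim\frac{3\pi}{2L}+\frac{3\pi\log\min(L,n)}n .
\]
\end{itemize}

\section{Conclusions and future work}

Behind the moment trichotomy of \cite{DMSV} lie three limit laws, in which the activation and the input dimension play separate roles. For ReLU, the infinite-width limit describes the bulk of the non-constant spectrum only up to depth $\sqrt n$, and its high frequencies up to depth $n$. The following questions are not settled here.
\begin{itemize}
\item Theorem \ref{thm3} relies on homogeneity. With biases or with smooth activations, the norms of the hidden layers influence the angle, and a different argument is needed.
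\item For sparse kernels that violate \eqref{rv}, we prove no limit law.
\item The spectral law is an average over the weights. At finite width, the spectrum of a single realization may behave differently.
\end{itemize}

\appendix
\section{Proofs}\label{app}

Appendix \ref{A1} passes from generating functions to spectral laws. Appendices \ref{A2}--\ref{A4} deal with infinite width, and Appendices \ref{A5}--\ref{A7} with finite width. The positive constants $c,C$ may change from line to line. For $x\ge0$ we shall use
\begin{equation}\label{frac}
x^r=\begin{cases}\dfrac r{\Gamma(1-r)}\displaystyle\int_0^\infty(1-e^{-tx})\,\frac{\di t}{t^{1+r}},&0<r<1,\\[10pt]
\dfrac{r(r-1)}{\Gamma(2-r)}\displaystyle\int_0^\infty(e^{-tx}-1+tx)\,\frac{\di t}{t^{1+r}},&1<r<2.\end{cases}
\end{equation}

\subsection{On the link between generating functions and spectral laws}\label{A1}

Let $U$ be the Markov chain on $\N$ that starts at $0$ and moves from $\ell$ to $\ell+1$ with probability $(\ell+d-1)/(2\ell+d-1)$, and to $\ell-1$ otherwise.

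\begin{lemma}\label{walk}
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item If $N$ is $\N$-valued and independent of $U$, the spectral variable of $\E[u^N]$ is $U_N$.
\item $\E[\lambda(U_k)]=k$, and $\E[\lambda(U_k)^r]\le C_rk^r$ for $r>0$, with $C_r$ independent of $k$ and $d$.
\item Let $k\to\infty$. If $d$ is fixed, then $U_k/\sqrt k\Rightarrow\chi$. If also $d\to\infty$, then $\lambda(U_k)/k\Rightarrow1$. In both cases all moments of positive order converge.
\end{enumerate}
\end{lemma}

\begin{proof}
The recurrence in \eqref{geg} gives $u^k=\E[G_{U_k,d}(u)]$ by induction, and (a) follows by averaging. As in \cite{DMSV}, we differentiate $s$ times at $u=1$:
\[
\E\prod_{j<s}\big(\lambda(U_k)-\lambda(j)\big)=\prod_{j<s}(k-j)(1+2j/d).
\]
The case $s=1$ is the identity in (b). Since $0\le\lambda(j)\le j^2$, induction on $s$ yields
\[
\E[\lambda(U_k)^s]=k^s\prod_{j<s}(1+2j/d)+O_s(k^{s-1})
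\]
uniformly in $d$ and $k\ge1$. Jensen's inequality completes (b). The product equals $\E[(\chi^2/d)^s]$ and tends to $1$ as $d\to\infty$, so (c) follows by the method of moments.
\end{proof}

Conditioning on $N$, we deduce that for all $r,\eps>0$ there is $C_\eps$, not depending on $N$, such that
\begin{equation}\label{transfer}
\big|\E[U_N^{2r}]-\E[\chi^{2r}]\,\E[N^r]\big|\le\eps\,\E[N^r]+C_\eps\P(N>0)
\end{equation}
whenever $\E[N^r]<\infty$. If $\E[N^r]=\infty$, then $\E[U_N^{2r}]=\infty$. For all sufficiently large $d$, the right side of \eqref{transfer} also bounds $|\E[\lambda(U_N)^r]-\E[N^r]|$, with $C_\eps$ independent of $d$.

\subsection{Moments in the low and high-disorder regimes}\label{A2}

The next two propositions use standard branching process techniques, such as the size-biasing of \cite{LPP}. We give proofs because we need minimal moment assumptions. Let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$. If $r>1$ and $\E[\xi^r]<\infty$, the Marcinkiewicz--Zygmund inequality gives
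\begin{equation}\label{MZ}
\E|\xi_1+\dots+\xi_k-km|^r\le Ck^{r'},\qquad r'=\max(1,r/2)<r .
\end{equation}

\begin{proposition}\label{noncrit}
Let $r>0$ and $\E[\xi^r]<\infty$. If $m<1$, then $\E[Z_L^r\mid Z_L>0]\to\E[Z_*^r]$. If $m>1$, then $\E[(Z_L/c_L)^r]\to\E[W^r]$. The limits are finite if $r\neq1$.
\end{proposition}

\begin{proof}
The case $r=1$ is part of (B1) and (B3).

Let $r<1$. It suffices to bound all moments of order below $1$ uniformly in $L$. If $m<1$, then $\E[1-(1-Q_j)^{Z_L}]=Q_{L+j}\le m^jQ_L$. Markov's inequality gives $\P(Z_L\ge1/Q_j\mid Z_L>0)\le2m^j$, which is enough because $Q_{j+1}/Q_j\to m$. If $m>1$, then $\kappa_L(e^{-1/c_{L+j}})=e^{-1/c_j}$, and Jensen's inequality gives $c_{j+1}\le mc_j$. Therefore
\[
\P(Z_L/c_L\ge m^j)\le\P(Z_L\ge c_{L+j})\le2\,\E[1-e^{-Z_L/c_{L+j}}]\le2/c_j,
\]
which is enough because $c_{j+1}/c_j\to m$.

Let $r>1$, so that \eqref{log} holds. Suppose first $m>1$, and put $W_L=Z_L/m^L$. By \eqref{MZ},
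\[
\E|W_{L+1}-W_L|^r\le Cm^{-L(r-r')}\,\E[W_L^{r'}].
\]
Induction over the ranges $2^i<r\le2^{i+1}$ shows that $W_L$ converges in $r$-th mean, and hence so does $Z_L/c_L$.

Suppose now $m<1$, and pick $\theta\in(m^r,m)$. By \eqref{MZ}, $\E[(\xi_1+\dots+\xi_k)^r]\le\theta k^r+Ck$ for all $k$. Thus $\E[Z_{L+1}^r]\le\theta\,\E[Z_L^r]+Cm^L$, and so $\E[Z_L^r]=O(m^L)$. The size-biased version $\hat Z_L$ of $Z_L$ has generating function $u\prod_{j<L}\big(\kappa'(\kappa_j(u))/m\big)$, so it increases stochastically with $L$. By (B1) it converges in law to the size-biased version of $Z_*$. Monotone convergence gives
\[
m^{-L}\E[Z_L^r]=\E[\hat Z_L^{r-1}]\to\E[Z_*^r]/\E[Z_*],
\]
and the limit is finite. It remains to multiply by $m^L/Q_L$.
\end{proof}

\subsection{Moments in the sparse regime}\label{A3}

\begin{proposition}\label{crit}
Assume $m=1$ and \eqref{rv}. If $0<r<1+\alpha$, or if $r\ge2$ and $\E[\xi^r]<\infty$, then $\E[Z_L^r]\sim\E[Y_\alpha^r]\,Q_L^{1-r}$.
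\end{proposition}

\begin{proof}
The function $f$ is increasing and $\kappa(u)\ge u$. Hence, for $t\in(0,1]$,
\[
\P(Z_L\ge2/t)\le\E[(1-t)^{Z_L}-1+tZ_L]=\sum_{j<L}f\big(1-\kappa_j(1-t)\big)\le Lf(t).
\]
Take $t=Q_L/y$ with $y\ge1$. By (B2) and Potter's bound for regularly varying functions,
\[
\P(Q_LZ_L\ge2y\mid Z_L>0)\le C_\eps\,y^{-1-\alpha+\eps}
\]
for every $\eps>0$. This proves the claim for $r<1+\alpha$, and shows that $\E[Y_\alpha^r]$ is finite there. Formula \eqref{Ymom} follows for $r<1$ from \eqref{frac} and a Beta integral, and then for $r<1+\alpha$ by analytic continuation.

Let $r\ge2$ and $\E[\xi^r]<\infty$. Then $\alpha=1$ and $Q_L\sim2/(vL)$, where $v=\operatorname{Var}\xi>0$. For $x\ge-1$ and $r>2$,
\[
\Big|(1+x)^r-1-rx-\tbinom r2x^2\Big|\le\eps x^2+C_\eps|x|^r,
\]
and the left side vanishes for $r=2$. Taking $x=(\xi_1+\dots+\xi_k)/k-1$ and using \eqref{MZ}, we get
\[
\E[(\xi_1+\dots+\xi_k)^r]=k^r+\tbinom r2vk^{r-1}+o(k^{r-1}).
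\]
By induction on $\lfloor r\rfloor$ we may assume $\E[Z_L^{r-1}]\sim\Gamma(r)(vL/2)^{r-2}$. Since $Q_L\to0$, bounded values of $Z_L$ contribute negligibly, and
\[
\E[Z_{L+1}^r]-\E[Z_L^r]\sim\tbinom r2v\,\Gamma(r)(vL/2)^{r-2}.
\]
Summation gives $\E[Z_L^r]\sim\Gamma(r+1)(vL/2)^{r-1}$, as required.
\end{proof}

\subsection{Proof of Theorems \ref{thm1} and \ref{thm2}}\label{A4}

By Lemma \ref{walk} we may take $X_L=U_{Z_L}$. Put $r=p/2$. For $r\le1$ both $\E[Z_L^r]$ and $\E[\xi^r]$ are finite. For $r>1$ we have $Q_{L-1}\E[\xi^r]\le\E[Z_L^r]\le\E[\xi^r]^L$. This proves the finiteness criterion. Lemma \ref{walk}(b) also gives
\begin{equation}\label{second}
\E[X_L^2]+(d-1)\E[X_L]=d\,m^L .
\end{equation}

\begin{itemize}[leftmargin=*]
\item (Low-disorder case) For $\ell\ge1$,
\[
Q_L^{-1}\P(X_L=\ell)=\sum_{k\ge1}\P(Z_L=k\mid Z_L>0)\,\P(U_k=\ell),
\]
and the same holds for moments. The weights converge by (B1). If $d\to\infty$, then $\P(U_k=k)\to1$ and $\E[\lambda(U_k)^r]\to k^r$ for each $k$. This gives the limits of the probabilities. If $\E[Z_*^r]<\infty$, then $Z_L^r$ given $Z_L>0$ is uniformly integrable by Proposition \ref{noncrit}, and the moments converge by Lemma \ref{walk}(b). Otherwise they diverge by Fatou's lemma.

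\item (Sparse case) Here $\kappa(0)>0$, $Q_L\to0$, and
\[
\E[\kappa(0)^{Z_L}\mid Z_L>0]=1-Q_{L+1}/Q_L\to0 .
\]
So $Z_L\to\infty$ in probability given $Z_L>0$, and Lemma \ref{walk}(c) yields $\P(X_L>0\mid Z_L>0)\to1$. For fixed $d$, \eqref{second} and the Cauchy--Schwarz inequality give $\E[X_L]\le\sqrt{dQ_L}\to0$, and then $\E[X_L^2]\to d$. Under \eqref{rv}, the limit laws follow from (B2), Lemma \ref{walk}(c) and the independence of $U$ and $Z$. The moments follow from Proposition \ref{crit} and the two versions of \eqref{transfer}, because $Q_L=o(Q_L^{1-r})$.

\item (High-disorder case) Almost surely, either $Z_L=0$ eventually, or $W>0$ and $Z_L\to\infty$. Lemma \ref{walk}(c) gives the limit laws and $\P(X_L=0)\to u_*$. Proposition \ref{noncrit} and \eqref{transfer} give the moments.
\end{itemize}
Finally, let \eqref{log} fail. We have $\E[X_L]=O(Q_L)=o(m^L)$ if $m<1$, and $\E[X_L]=O(m^{L/2})$ if $m>1$. In both cases \eqref{second} gives $\E[X_L^2]\sim d\,m^L$. \qed

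\subsection{An exact formula for the covariance at finite width}\label{A5}

From now on we are in the setting of Theorem \ref{thm3}. We use the distance $z=|x-x'|\in(0,2]$, so that $u=1-z^2/2$, and put
\[
V_L(z)=2(1-\kappa_{L,n}(u)),\qquad\varphi(z)=\sqrt{2(1-\kappa(u))},\qquad a(z)=\frac1{\varphi(z)}-\frac1z .
\]
Thus $V_L$ is the mean squared increment of the network, and $V_0(z)=z^2$. By \eqref{relu}, $0<\varphi(z)<z$ and $\varphi(z)^2=z^2-2az^3+O(z^5)$. So, with $a(0)=a$, the function $a(\cdot)$ is continuous and positive on $[0,2]$, and $\varphi(z)\ge cz$.

Take $n$ independent copies $(g_i,g_i')$ of $(g,g')$. Let $v=n^{-1/2}(\sigma(g_i))_i$ and $v'=n^{-1/2}(\sigma(g'_i))_i$, and set
\[
A=|v|^2,\qquad A'=|v'|^2,\qquad\Delta=\frac{|v-v'|^2}{\varphi(z)^2},\qquad R=\frac{(|v|-|v'|)^2}{\varphi(z)^2}.
\]
Then $0\le R\le\Delta$ and $\E[\Delta]=1$. On $\{\Delta>R\}$ both vectors are nonzero, and
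\[
\Big|\frac v{|v|}-\frac{v'}{|v'|}\Big|=\varphi(z)\,\hat\eta,\qquad\text{where }\hat\eta=(\Delta-R)^{1/2}(AA')^{-1/4}.
\]
Define a probability measure $\pi_z$ on $[0,\infty)$ by
\[
\int\phi\,\di\pi_z=\phi(0)\,\E[R]+\E[(\Delta-R)\,\phi(\hat\eta);\,\Delta>R].
\]
Let $\bP_z$ be the law of the following Markov chain on $[0,2]$, started at $z_0=z$. If $z_j>0$, draw $\eta_{j+1}$ from $\pi_{z_j}$ and put $z_{j+1}=\varphi(z_j)\eta_{j+1}$. If $z_j=0$, put $\eta_{j+1}=z_{j+1}=0$. Finally let
\[
\cE_0=1,\qquad\cE_j=\eta_1\cdots\eta_j,\qquad S_j=\sum_{i<j}a(z_i)\,\cE_i .
\]

\begin{proposition}\label{exact}
For all $L,j\ge0$, $n\ge1$ and $z\in(0,2]$,
\begin{equation}\label{rep}
V_L(z)=\bE_z\big[(1/z+S_L)^{-2}\big],\qquad z_j=\frac{\cE_j}{1/z+S_j}.
\end{equation}
\end{proposition}

\begin{proof}
If $\cE_{j+1}>0$, then $\cE_{j+1}/z_{j+1}=\cE_j/\varphi(z_j)=\cE_j/z_j+a(z_j)\cE_j$. This gives the second identity before absorption, and afterwards both sides vanish.

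The first identity holds for $L=0$; assume it for $L$. Given its first layer, a network of depth $L+1$ is a network of depth $L$ with inputs $v,v'$. Write $\varphi=\varphi(z)$. Positive homogeneity gives
\begin{align*}
V_{L+1}(z)&=\E[(|v|-|v'|)^2]+\E\big[|v||v'|\,V_L(\varphi\hat\eta);\,\Delta>R\big]\\
&=\varphi^2\,\E[R]+\E\Big[(\Delta-R)\,\bE_{\varphi\hat\eta}\big[(1/\varphi+\hat\eta S_L)^{-2}\big];\,\Delta>R\Big],
\end{align*}
where we used $|v||v'|\hat\eta^2=\Delta-R$. By the Markov property this is $\bE_z[(1/\varphi+\eta_1S_L')^{-2}]$, with $S_L'$ computed from the chain shifted by one step. Since $1/\varphi+\eta_1S_L'=1/z+S_{L+1}$, the induction is complete.
\end{proof}

We adopt the convention $0^q=0$ for every complex $q$, and write
\[
w_q(z)=\bE_z[\eta_1^q],\qquad h(z)=\tfrac14\E[(\sigma(g)^2-\sigma(g')^2)^2]=\tfrac12(\tilde\kappa(1)-\tilde\kappa(u)).
\]

\begin{lemma}\label{step}
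\begin{enumerate}[label=\textnormal{(\alph*)}]
\item $w_{-2}(z)\le1$.
\item As $n\to\infty$, $n\,\pi_z(\{0\})\to h(z)/\varphi(z)^2$ uniformly in $z$. The limit is bounded and continuous, and tends to $\mu$ as $z\to0$.
\item Fix $q$ with $0\le\operatorname{Re}q<1$. Then $\bar n(w_q(z)-1)$ is bounded in $(n,z)$, and tends to $\psi(q)=q^2+q-2$ as $n\to\infty$ and $z\to0$ jointly.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds because $w_{-2}\le\E[\sqrt{AA'}]\le1$.

Let $F=(A-A')/\varphi(z)$, so that $R=F^2/(\sqrt A+\sqrt{A'})^2$. The vector $(A,A',\Delta,F)$ is an average of $n$ independent, identically distributed vectors with mean $(1,1,1,0)$. Their moments of any order are bounded uniformly in $z$, since $\sigma$ is Lipschitz, $g-g'$ has variance $z^2$, and $\varphi(z)\ge cz$. Let $\mathcal G$ be the event that each coordinate is within $1/10$ of its mean. Then $\P(\mathcal G^c)=O(n^{-k})$ for every $k$, uniformly in $z$.

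We need the expectations of $R$ and of
\[
(\Delta-R)\hat\eta^q=(\Delta-R)^{b}(AA')^{(1-b)/2},\qquad b=1+q/2 .
\]
On $\{\Delta>R\}$, the latter has modulus at most $\Delta^{\operatorname{Re}b}(A^{-s}+A'^{-s})$ with $s=\operatorname{Re}q/2<1/2$. For $s<s'<1/2$, bounding $A$ below by any of its nonzero summands gives
\[
\E[A^{-s'};A>0]\le n^{1+s'}\,\E[|\sigma(g)|^{-2s'};\sigma(g)\ne0]\le Cn^2 .
\]
By H\"older's inequality and $R\le\Delta$, the event $\mathcal G^c$ contributes $O(n^{-2})$ to both expectations. On $\mathcal G$ both integrands are fixed smooth functions of $(A,A',\Delta,F)$. We may therefore replace them by their second-order Taylor polynomials at the mean, with error $O(n^{-3/2})$ uniformly in $z$. For $R$ the polynomial is $F^2/4$, whose expectation is $h(z)/(n\varphi(z)^2)$. This proves the convergence in (b) and the bounds in (b) and (c).

For the limit $z\to0$, write $g'=ug+\sqrt{1-u^2}\,g''$ with $g''$ standard Gaussian and independent of $g$. One summand of $(A,A',\Delta,F)$ converges almost surely, and hence with all moments, to
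\[
\sigma'(g)^2\,\big(g^2,\ g^2,\ g''^2,\ -2gg''\big).
\]
Since $\sigma'(g)$ is independent of $(|g|,g'')$, we get
\[
n\E[F^2]\to4\mu,\qquad n\E[(\Delta-A)^2]\to4\mu,\qquad n\E[(A-A')^2]\to0 .
\]
The first limit completes (b). By the last one we may put $A'=A$ in the quadratic Taylor term of $(\Delta-R)\hat\eta^q$, which becomes $-bF^2/4+\frac12b(b-1)(\Delta-A)^2$. Hence $n(w_q-1)\to\mu b(2b-3)=\frac\mu2\psi(q)$.
\end{proof}

\subsection{Asymptotics of the covariance at finite width}\label{A6}

Limits are now taken along the sequence $(L,n)$ of Theorem \ref{thm3}, and inequalities are claimed for all sufficiently large $n$, with constants independent of $L$, $n$, $z$.

\begin{lemma}\label{path}
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item For $q\in(0,1)$ there is $c>0$ such that $\Xi=\sup_je^{cj/n}\cE_j$ satisfies $\bP_z(\Xi>y)\le3y^{-q}$ for all $y>0$. Moreover $\bE_z[S_L^q]\le C_qM^q$.
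\item Let $s\to\infty$ with $s/n\to0$. Then, uniformly in $z$, we have $\bP_z(\cE_s>0)\to1$, and $S_s/s\to a$ and $z_{s-1}\to0$ in probability.
\item If $z\to0$, then $S_L/M\Rightarrow aD_\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Choose $b>0$ with $q+b<1$. We claim that, for some $c'>0$ and all $z$,
\[
\bE_z[\eta_1^q(1+z_1^b)]=w_q(z)+\varphi(z)^b\,w_{q+b}(z)\le e^{-c'/n}(1+z^b).
\]
Since $\psi<0$ on $(0,1)$, Lemma \ref{step}(c) gives this for $z\le\delta$, if $\delta$ is small enough. For $z>\delta$, the ratio $(1+\varphi(z)^b)/(1+z^b)$ is at most a constant smaller than $1$, while $w_q,w_{q+b}\le1+C/n$. This proves the claim. So $e^{c'j/n}\cE_j^q(1+z_j^b)$ is a nonnegative supermartingale with initial value at most $3$, and the maximal inequality gives the tail bound. Also $S_L\le C\,\Xi\sum_{j<L}e^{-cj/n}\le CM\Xi$. The moment bound follows by using the tail bound with an exponent in $(q,1)$.

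(b) For real $\omega$, Lemma \ref{step}(c) gives $|\bE_z[\cE_k^{\ii\omega}]-1|\le C_\omega k/n$. The case $\omega=0$ bounds the probability of absorption. By L\'evy's continuity theorem,
\begin{equation}\label{equi}
\lim_{\delta\to0}\ \sup_{n,\,z}\ \sup_{k\le\delta n}\bE_z\big[\min(|\cE_k-1|,1)\big]=0 .
\end{equation}
Since $\Xi$ is tight, $s^{-1}\sum_{j<s}|\cE_j-1|\to0$ in probability. The same holds with $\lfloor\sqrt s\rfloor$ in place of $s$, so $S_{\lfloor\sqrt s\rfloor}\to\infty$ in probability. By \eqref{rep}, $\sup_{j\ge\sqrt s}z_j\le\Xi/S_{\lfloor\sqrt s\rfloor}\to0$. The continuity of $a(\cdot)$ now gives $S_s/s\to a$.

(c) For $\tau=0$ use (b) with $s=L$. Let $\tau>0$. By \eqref{rep}, $\sup_jz_j\le z\Xi\to0$ in probability. For a real step function $\omega$ on $(0,T]$, put $\omega_j=\omega(j/\bar n)$ and $P_j=\prod_{i\le j}\eta_i^{\ii\omega_i}$. Since $|P_j|\le1$, Lemma \ref{step}(c) and bounded convergence give
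\[
\bE_z[P_{j+1}]=\big(1+\psi(\ii\omega_{j+1})/\bar n\big)\bE_z[P_j]+o(1/n)
\]
uniformly in $j$. As $\psi(\ii\omega)=-\omega^2+\ii\omega-2$, it follows that
\[
\bE_z[P_{\lfloor T\bar n\rfloor}]\to\exp\int_0^T\psi(\ii\omega(t))\,\di t=\E\Big[\exp\Big(\ii\int_0^T\omega(t)\,\di(\sqrt2B_t+t)\Big);\,\zeta>T\Big].
\]
So the finite-dimensional laws of $\cE_{\lfloor t\bar n\rfloor}$, restricted to survival at the last time considered, converge to those of $e^{\sqrt2B_t+t}\mathbf 1_{\{t<\zeta\}}$. Both processes are absorbed at $0$. Taking differences between consecutive times therefore removes the restriction.

For $T<\infty$, cut $\{j<T\bar n\}$ into blocks of length about $\delta\bar n$, and replace $\cE_j$ by its value at the first index $j_0$ of its block. On $\{\Xi\le K\}$ we have $|\cE_j-\cE_{j_0}|\le K\min(|\cE_j/\cE_{j_0}-1|,1)$ if $\cE_{j_0}>0$, and there is no error otherwise. By \eqref{equi} and the Markov property, the resulting change in $\bar n^{-1}\sum_{j<T\bar n}\cE_j$ tends to $0$ in probability as $\delta\to0$, uniformly in large $n$. The Riemann sums of the limiting process converge almost surely, and hence
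\[
\bar n^{-1}\sum_{j<T\bar n}\cE_j\Rightarrow\int_0^{\min(T,\zeta)}e^{\sqrt2B_t+t}\,\di t .
\]
For $\tau<\infty$ take $T=\tau$; replacing $\tau\bar n$ by $L$ costs $o(1)\,\Xi$. For $\tau=\infty$ let $T\to\infty$, using $\bar n^{-1}\sum_{j\ge T\bar n}\cE_j\le Ce^{-cT}\Xi$. Finally, $\sup_j|a(z_j)-a|\to0$ in probability and $M/\bar n\to\min(\tau,1)$.
\end{proof}

Split the expectation in \eqref{rep} as $V_L=I+J$, where $I$ comes from $\{\cE_L>0\}$ and $J$ from $\{\cE_L=0\}$.

\begin{proposition}\label{vario}
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item For $z\in(0,2]$ and $q\in(0,1)$,
\[
I(z)\le\frac C{(1/z+L)^2},\qquad J(z)\le\frac Cn\min(z,Mz^2),\qquad0\le z^2-V_L(z)\le C_qM^qz^{2+q}.
\]
\item If $\tau=0$, then $I(z)\sim(1/z+aL)^{-2}$ uniformly in $z$.
\item For fixed $z$, $nJ(z)\to2H(u)<\infty$. If $z\to0$ and $Mz\to\infty$, then $nJ(z)\sim\mu z/a$.
\item If $Mz\to y\in(0,\infty)$, then $M^2V_L(z)\to\E[(1/y+aD_\tau)^{-2}]$.
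\end{enumerate}
\end{proposition}

\begin{proof}
Let $\Theta_s=(1/z+S_s)^{-2}\mathbf 1_{\{\cE_{s-1}>0\}}$. If absorption occurs at step $s\le L$, then $S_L=S_s$, and $S_s$ is determined by the first $s-1$ steps. Therefore
\begin{equation}\label{IJ}
I=\bE_z[\Theta_L;\cE_L>0],\qquad J=\sum_{s=1}^L\bE_z\big[\Theta_s\,\pi_{z_{s-1}}(\{0\})\big].
\end{equation}
Since $a(\cdot)$ is bounded below and $x\mapsto x^{-2}$ is convex,
\begin{equation}\label{dom}
(1/z+as)^2\,\Theta_s\le1+\frac Cs\sum_{j<s}\cE_j^{-2}.
\end{equation}
Lemma \ref{step}(a) gives $\bE_z[\cE_j^{-2}]\le1$, so $\bE_z[\Theta_s]\le C(1/z+s)^{-2}$. This bounds $I$. With Lemma \ref{step}(b) it also gives $J\le Cn^{-1}\min(z,Lz^2)$, and we may replace $L$ by $M$ because $J\le z^2$. The last bound in (a) follows from \eqref{rep}, Lemma \ref{path}(a) and $1-(1+x)^{-2}\le2x^q$.

Let $s\to\infty$ with $s/n\to0$. By \eqref{equi}, $\cE_j^{-2}\to1$ in probability, uniformly in $j\le s$ and $z$. These variables are nonnegative with mean at most $1$, so they also converge in mean. Hence the left side of \eqref{dom} is uniformly integrable, and by Lemma \ref{path}(b) it tends to $1$ in probability. Taking $s=L$ proves (b). Using also Lemma \ref{step}(b), we find that for such $s$ the $s$-th term of $nJ$ is asymptotic to $\mu(1/z+as)^{-2}$.

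If $z\to0$ and $Mz\to\infty$, this applies uniformly to $\eps/z\le s\le1/(\eps z)$. The remaining terms of $nJ$ add up to $O(\eps z)$. Letting $\eps\to0$ gives $nJ\sim\mu z\int_0^\infty(1+ax)^{-2}\di x=\mu z/a$.

Now fix $z$ and $s$, and let $\varphi_j$ be the $j$-th iterate of $\varphi$. By \eqref{equi}, $\eta_1,\dots,\eta_s\to1$ in probability. So $z_{s-1}\to\varphi_{s-1}(z)$ and, by \eqref{rep}, $\Theta_s\to\varphi_s(z)^2$ boundedly. By Lemma \ref{step}(b), the $s$-th term of $nJ$ tends to $h(\varphi_{s-1}(z))$. It is at most $Cs^{-2}$, so $nJ\to\sum_{j\ge0}h(\varphi_j(z))=2H(u)$. This completes (c).

Part (d) follows from \eqref{rep} and Lemma \ref{path}(c), since $(1/(Mz)+S_L/M)^{-2}$ is bounded.
\end{proof}

\subsection{Proof of Theorem \ref{thm3}}\label{A7}

Let $N$ have generating function $\kappa_{L,n}$. By Lemma \ref{walk} we may take $X_{L,n}=U_N$. Put $r=p/2$ and
\[
z(t)=\sqrt{2(1-e^{-t})},\qquad\Psi(t)=1-\E[e^{-tN}]=\tfrac12V_L(z(t)).
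\]
Proposition \ref{vario}(a) gives $\E[N]=\lim_{t\to0}\Psi(t)/t=1$ and $\P(N>0)=\frac12V_L(\sqrt2)=O(L^{-2}+n^{-1})$. Since $S_L\ge a(z)\ge c$, \eqref{rep} gives $t-\Psi(t)\ge ct^{3/2}$ for small $t$. By \eqref{frac}, $\E[N^{3/2}]=\infty$, which settles $p\ge3$.

Let $b=2a^2D_\tau^2$, and define a measure $\Pi$ on $(0,\infty)$ by $\int\phi\,\di\Pi=\E[b^{-1}\phi(bY_{1/2})]$. By \eqref{Ymom},
\[
\int x^r\,\Pi(\di x)=\gamma_r\,\E[D_\tau^{p-2}],\qquad\text{where }\gamma_r=(2a^2)^{r-1}\E[Y_{1/2}^r]=\frac{K_p}{\E[\chi^p]} .
\]
In particular $\int x\,\Pi(\di x)=1$. Proposition \ref{vario}(d) and the Laplace transform in (B2) give, for $t>0$,
\begin{equation}\label{Psilim}
M^2\Psi(t/M^2)\to\tfrac12\E\big[((2t)^{-1/2}+aD_\tau)^{-2}\big]=\int(1-e^{-tx})\,\Pi(\di x).
\end{equation}

\begin{itemize}[leftmargin=*]
\item (High frequencies) Subtract \eqref{Psilim} at $t\ge0$ from \eqref{Psilim} at $t+1$. By the continuity theorem for Laplace transforms, the finite measures $M^2(1-e^{-x})\P(N/M^2\in\di x)$ converge weakly on $[0,\infty)$ to $(1-e^{-x})\Pi(\di x)$, which has no atom at $0$. For $x=k/M^2>0$, the ratio $\P(U_k>yM)/(1-e^{-x})$ is uniformly bounded, because $\E[U_k^2]\le dk$. By Lemma \ref{walk}(c), it converges to $\P(\chi\sqrt x>y)/(1-e^{-x})$ locally uniformly in $x>0$. Hence $M^2\P(U_N>yM)\to\int\P(\chi\sqrt x>y)\,\Pi(\di x)$, which is \eqref{fhigh}.

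\item (Case $1<p<3$) Proposition \ref{vario}(a) and $0\le t-z(t)^2/2\le\min(t,t^2)$ give, for $q\in(0,1)$,
\[
M^2\Psi(t/M^2)\le C\min(t,\sqrt t),\qquad0\le t-M^2\Psi(t/M^2)\le C_q\min(t,t^{1+q/2}).
\]
Insert \eqref{Psilim} into \eqref{frac}. Dominated convergence applies by the first bound if $1<p<2$, and by the second one with $q>p-2$ if $2<p<3$. We obtain
\[
M^{2-p}\,\E[N^r]\to\gamma_r\,\E[D_\tau^{p-2}]<\infty,
\]
which for $p=2$ is an identity. Since $\P(N>0)=o(M^{p-2})$, \eqref{transfer} gives \eqref{fmom}.

\item (Case $p=1$) For $0<r\le1/2$, use \eqref{frac} to write $\E[N^r]=E_I+E_J$ according to $V_L=I+J$. By Proposition \ref{vario}(a), $E_I=O(L^{p-2})$. If $\tau=0$, part (b) and dominated convergence give $E_I\sim\gamma_rL^{p-2}$. If $\tau>0$, then $L^{p-2}=O(n^{p-2})$. So in all cases
\begin{equation}\label{EI}
E_I=\gamma_rL^{p-2}(1+o(1))+O(n^{p-2}).
\end{equation}
For $r=1/2$ we have $E_J=\frac1{4\sqrt\pi}\int_0^\infty J(z(t))\,t^{-3/2}\,\di t$. For fixed $\eps$, the ranges $t\le1/(\eps M^2)$ and $t\ge\eps$ contribute $O(1/n)$ by Proposition \ref{vario}(a). On the remaining range, part (c) shows that the ratio of $nJ(z(t))$ to $\mu\sqrt{2t}/a$ is uniformly as close to $1$ as we wish, if $\eps$ is small and $L,n$ are large. Hence
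\[
E_J\sim\frac{\mu\log M}{a\sqrt{2\pi}\,n}=\gamma_{1/2}\,\frac{\mu\log M}n .
\]
Together with \eqref{EI} and \eqref{transfer}, this gives \eqref{fmom} for $p=1$.

\item (Low frequencies) Each $\tilde\kappa\circ\kappa_j$ has nonnegative Taylor coefficients. So $H(u)=\sum_{k\ge1}\nu_k(1-u^k)$ with $\nu_k\ge0$ and $\sum_k\nu_k=H(0)\in(0,\infty)$. By Lemma \ref{walk}(a), the expansion \eqref{Hdef} holds with $\beta_\ell=\sum_k\nu_k\P(U_k=\ell)$. Let $\delta=L^{-2}+n^{-1}$. For fixed $u\in[0,1)$, Proposition \ref{vario} gives
\begin{equation}\label{fixedu}
1-\kappa_{L,n}(u)=\gamma_0L^{-2}+H(u)/n+o(\delta);
\end{equation}
here, if $\tau>0$, both $I$ and $L^{-2}$ are $o(1/n)$. Subtract this from its value at $u=0$. The power series $\delta^{-1}\sum_{k\ge1}(\P(N=k)-\nu_k/n)u^k$ thus tend to $0$ on $[0,1)$, and they are uniformly bounded on the unit disc. By Vitali's theorem,
\begin{equation}\label{local}
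\P(N=k)=\nu_k/n+o(\delta)\qquad\text{for each }k\ge1 .
\end{equation}
Since $\P(U_k=\ell)\to0$ as $k\to\infty$ and $\P(N>0)=O(\delta)$, \eqref{flow} follows.

\item (Case $0\le p<1$) We claim that
\[
\E[N^r]=\gamma_rL^{p-2}+\frac1n\sum_{k\ge1}\nu_kk^r+o(L^{p-2}+n^{-1}),\qquad\sum_{k\ge1}\nu_kk^r<\infty .
\]
For $r=0$ this is \eqref{fixedu} at $u=0$. For $0<r<1/2$, use \eqref{EI}, and apply dominated convergence to $nE_J$ with Proposition \ref{vario}(c) and the bound $nJ(z(t))\le C\min(\sqrt t,1)$.

For $k\ge1$ put $e(k)=\E[U_k^p]-\E[\chi^p]k^r$, which is $o(k^r)$ by Lemma \ref{walk}(c). Using \eqref{local} for $k\le k_0$ and the claim for $k>k_0$, and letting $k_0\to\infty$, we get
\[
\E[e(N);N>0]=\frac1n\sum_{k\ge1}\nu_ke(k)+o(L^{p-2}+n^{-1}).
\]
Add $\E[\chi^p]\,\E[N^r]$ to both sides. Since $\sum_k\nu_k\E[U_k^p]=H_p\in(0,\infty)$, this is the first line of \eqref{fmom}. \qed
\end{itemize}

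\end{document}
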